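\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\I}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DC}{\ensuremath{\mathrm{DC}^3}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Log}{Log}

\title{Active Learning of Sigmoid Networks from Noisy Sign Queries\\ at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of recovering a neural network classifier with one hidden layer of $m$ sigmoid units on $\R^d$, when the learner can synthesize queries but sees only their noisy labels. Given one example of each class, we recover every weight to accuracy $\epsilon$ in polynomial time. The number of queries is $O(md\log(1/\epsilon))$ plus a polynomial term that does not depend on $\epsilon$, and the leading term is optimal. The guarantee holds for any $d\ge3$ and any width $m\ge3$, under an explicit general position condition that randomly perturbed networks satisfy. It also covers neurons that are saturated along the entire decision boundary. The algorithm 1) reduces the problem to $d$ three-dimensional sub-problems, 2) continues a small piece of the decision boundary far into complex space by linear programming, and 3) reads the weights from the asymptotes of the continued surface. The main step of the analysis shows that this continuation needs only polynomially many bits of precision.
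\end{abstract}

\section{Introduction}

A learner that constructs its own queries can converge exponentially faster than one that is handed random examples. For halfspaces, Chen, Hassani and Karbasi~\cite{CHK} showed that this gain survives label noise and requires little computation. Their \emph{dimension coupling} method splits the problem into two-dimensional ones and solves each by noisy bisection. One of their motivations was the reverse engineering of deployed classifiers, and they suggested that the kernel trick carries the method over to nonlinear boundaries. The obstacle is that a synthesized feature vector is rarely the image of any input. In a neural network, the feature map is moreover unknown.

Our goal is to obtain the same exponential rate for the classical neural network classifier $\sign f$, where
\begin{equation}\label{eq:f}
f(x)=a_0+\sum_{i=1}^m a_i\tanh u_i(x),\qquad u_i(x)=\ip{w_i}{x}+b_i,\qquad x\in\R^d .
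\end{equation}
Networks of logistic units and support vector machines with the sigmoid kernel both have this form. A query $x$ returns $\sign f(x)$, flipped independently with a known probability $\rho<1/2$. We set $\sign 0=1$. The value $f(x)$ is never revealed.

The labels do not change if we permute the neurons, multiply $f$ by a positive number, or \emph{flip} a neuron by negating $(a_i,w_i,b_i)$. We therefore use the normal form $1=a_1\ge\dots\ge a_m>0$. This leaves a vector $\theta$ of $D=m(d+2)$ parameters. We call an instance \emph{$B$-regular} if the following hold.
\begin{enumerate}
\item[(R1)] $3\le m\le B$, $a_m\ge1/B$, and $|a_0|,|b_i|,\|w_i\|\le B$.
\item[(R2)] Any three of the $w_i$ span a parallelepiped of volume at least $1/B$. In particular $d\ge3$.
\item[(R3)] $|\sigma_0a_0+\sum_{i\ge1}\sigma_ia_i|\ge e^{-B}$ for all $\sigma_0\in\{0,1\}$ and all nonzero $(\sigma_1,\dots,\sigma_m)\in\{-1,0,1\}^m$.
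\item[(R4)] The input includes rational points $x^+,x^-$ of norm at most $B$ with $\pm f(x^\pm)\ge e^{-B}$.
\end{enumerate}
The learner knows $B$ but not $m$, and $m$ may be much larger than $d$.

Some general position condition is unavoidable: $\tanh u_1+\tanh u_2$ has the sign of $u_1+u_2$, so its labels say nothing about $u_1-u_2$. Conditions (R2) and (R3) are mild. If the weights of a polynomially bounded network are perturbed by independent uniform noise of inverse polynomial size, a union bound shows that they hold with a polynomial $B$, with high probability. The two examples in (R4) spare the learner the search for a class that may be very small.

Our main result (Theorem~\ref{thm:main}) is a polynomial-time algorithm that, on every $B$-regular instance, finds $m$ and an estimate with $\|\hat\theta-\theta\|\le\epsilon$. It succeeds with probability $1-\delta$ and uses
\[
O\!\left(\frac{md\log(1/\epsilon)+\poly(B,d)\log(1/\delta)}{(1-2\rho)^2}\right)
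\]
queries. The first term is optimal up to an absolute constant. To our knowledge, no earlier polynomial-time algorithm recovers such networks from labels alone, even without noise. We also know of no earlier proof that their labels determine their weights. The result is theoretical: the polynomials have very high degree, and the queries have polynomially many bits.

Section~\ref{sec:3d} treats dimension three, with an algorithm that we call \DC. Section~\ref{sec:d} couples such sub-problems to handle any dimension, and gives the lower bound. Section~\ref{sec:related} discusses earlier work. All proofs are in the appendix.

\section{\DC: Solving the 3-Dimensional Problem}\label{sec:3d}

Let $d=3$. We call $f$ \emph{$\Lambda$-aligned} if (R1)--(R3) hold with $B=\Lambda$, if $|f(0)|\ge e^{-\Lambda}$, and if
\begin{equation}\label{eq:aligned}
|w_{i1}|\ge1/\Lambda,\qquad |w_{i1}w_{j2}-w_{i2}w_{j1}|\ge1/\Lambda\qquad\text{for all } i\ne j .
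\end{equation}
Section~\ref{sec:d} arranges this by a random choice of coordinates. For sufficiently large absolute integer constants $C_1,C_2$, we fix integers $\Lambda\ge C_1$ and $r\ge\Lambda^{C_1}$, and put
\[
K=\Lambda^3,\qquad N=r^{C_2},\qquad \eta=4^{-N^3},\qquad
\mathcal G=\{2^{-\Lambda}(k/N^2,\,l/N):1\le k\le N^2,\ 1\le l\le N\}.
\]
A \emph{boundary sample} consists of one zero $(x_1,x_2,x_3)$ of $f$ with $x_1\in[0,1]$ for each of at least half of the grid points $(x_2,x_3)\in\mathcal G$. Bisection produces such a sample. Its points may lie on different components of the boundary, and they may be singular points.

\paragraph{Continuing the boundary.}
Clearing denominators in \eqref{eq:f} gives the entire function
\begin{equation}\label{eq:F}
F=f\prod_i\cosh u_i=2^{-m}\sum_{\sigma\in\{\pm1\}^m}\Big(a_0+\sum_i\sigma_ia_i\Big)e^{\sum_i\sigma_iu_i}.
\end{equation}
Let $\Gamma=\{x\in\C^3:F(x)=0\}$. We call a real power series $h=\sum_\alpha h_\alpha x^\alpha$ \emph{admissible} if $|h_\alpha|\le4^KK^{|\alpha|}/\alpha!$ for every multi-index $\alpha$. By \eqref{eq:F}, $F$ is admissible. Admissibility is a system of linear inequalities that ignores the network structure, and many admissible functions vanish on the sample. The next theorem says that all of them nearly vanish on distant parts of $\Gamma$.

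\begin{thm}\label{thm:rigid}
\emph{\textbf{(Proof in Appendix~\ref{app:rigid})}}
Let $f$ be $\Lambda$-aligned. If $h$ is admissible and $|h|\le\eta$ on a boundary sample, then $|h(x)|\le e^{-r^{10}}$ for every $x\in\Gamma$ with $x_3\in\{-r,r,2r\}$ and $\|x\|\le2r^2$.
\end{thm}

The difficulty is to keep $N$ polynomial. Each step of an analytic continuation divides the number of correct bits by some factor, so passing from neuron to neuron in turn would need exponentially many bits. We use only a bounded number of such steps, to reach one neuron. We then work in a distant plane, where $\Gamma$ lies close to an arrangement of $m$ lines. There $\log|h|$ nearly obeys Kirchhoff's inequality at each crossing, and one maximum principle reaches all the other neurons together.

Let $\mathcal P$ be the polytope of admissible polynomials of degree at most $N^4$ that satisfy $|h|\le\eta/2$ at the measured sample points. It contains the Taylor polynomial of $F$. By Theorem~\ref{thm:rigid}, the approximate common zeros of $\mathcal P$ in the three planes are therefore the approximate zeros of $F$. They can be found on any line parallel to the $x_1$-axis by linear programming and root finding.

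\paragraph{Reading the input weights.}
Flip the neurons so that $w_{i1}>0$. Suppose that, in some region, $\tanh u_l$ is very close to $\sigma_l=\pm1$ for all $l\ne i$. Put $V_\pm=a_0+\sum_{l\ne i}\sigma_la_l\pm a_i$. Up to a tiny error, $\Gamma$ is given there by
\begin{equation}\label{eq:wall}
e^{2u_i}=-V_-/V_+ .
\end{equation}
On a distant line parallel to the $x_1$-axis, neuron $i$ thus produces a column of complex zeros with spacing $\pi\I/w_{i1}$. The spacing gives $w_{i1}$. The displacement of the column when the line moves gives $w_{i2}$ and $w_{i3}$. The column is present even if it contains no real point.

\paragraph{Reading the biases and output weights.}
Consider the point of the real plane $x_3=r$ at which $u_i=u_j=0$. Let $\sigma_l$ be the sign of $u_l$ there. For $\varepsilon,\varepsilon'\in\{+,-\}$, define
\[
A=a_0+\sum_{l\ne i,j}\sigma_la_l,\qquad V_{\varepsilon\varepsilon'}=A+\varepsilon a_i+\varepsilon'a_j,\qquad
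P=\begin{pmatrix}e^{2b_i+2b_j}V_{++}&e^{2b_i}V_{+-}\\ e^{2b_j}V_{-+}&V_{--}\end{pmatrix}.
\]
Apply \eqref{eq:wall} on the four arms of this crossing. Up to sign, the values of $e^{2\ip{w_i}x}$ and $e^{2\ip{w_j}x}$ on these arms are the ratios of adjacent entries of $P$. So we learn $P$ up to a scalar.

In the plane $x_3=-r$, every $\sigma_l$ is reversed. We learn, up to another scalar, the matrix $P'$ in which $A$ is replaced by $A'=2a_0-A$. We have
\begin{equation}\label{eq:P}
P'-P=(A'-A)\binom{e^{2b_i}}{1}\begin{pmatrix}e^{2b_j}&1\end{pmatrix},\qquad
\det P=-4a_ia_je^{2b_i+2b_j},\qquad \tr(P'P^{-1})=2 .
\end{equation}
The last identity follows from the first and from $V_{++}+V_{--}=V_{+-}+V_{-+}$. It lets us put $P$ and $P'$ on a common scale. By (R3) and $m\ge3$ we have $A'\ne A$, so the first identity gives $b_i$ and $b_j$. The two matrices then give the ratios $a_0:a_i:a_j$.

\begin{algorithm}[ht]
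\caption{\DC}\label{alg:3}
\begin{algorithmic}[1]
\REQUIRE a boundary sample with each point known within $\eta^2$, and the label of the origin.
\ENSURE an estimate of the network, in normal form.
\STATE Form the polytope $\mathcal P$. Use it to locate the zeros of $F$ that are needed below.
\STATE Read $m$ and the $w_i$ from the columns of zeros on three distant lines.
\FOR{each pair $i<j$}
\STATE Measure $P$ and $P'$, and obtain $b_i$, $b_j$ and $a_0:a_i:a_j$ from \eqref{eq:P}.
\ENDFOR
\STATE Choose the overall sign to match the label of the origin, and convert to normal form.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:3d}
\emph{\textbf{(Proof in Appendix~\ref{app:3d})}}
If $f$ is $\Lambda$-aligned, then \DC\ runs in time $\poly(r)$. It returns $m$, and it returns every parameter of $f$ with error at most $e^{-r^{1/3}}$.
\end{thm}

\section{Coupling the Dimensions}\label{sec:d}

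We begin with an example of what a general guarantee has to cover.

\begin{example}
Let $w_1,\dots,w_4$ point to the vertices of a regular tetrahedron. Take large positive biases, output weights near $1$, and $a_0=-3$. The positive region is bounded. Now add a fifth neuron with a small output weight, whose hyperplane $u_5=0$ is far from this region. On the decision boundary, its output is exponentially close to a constant. Every real query near its hyperplane is negative. Nevertheless, it has its own column of complex zeros, and \DC\ finds it.
\end{example}

The restriction of $f$ to an affine subspace is a network with the same output weights. Following the plan of~\cite{CHK}, we solve a few low-dimensional restrictions and combine them. Draw $y,g,g'$ independently and uniformly from $[-1,1]^d$. For $j=1,\dots,d$, put $g_j=e_j+g'/(2d)$ and
\[
\iota_j(x_1,x_2,x_3)=x^\circ+x_1(y-x^\circ)+x_2g+x_3g_j .
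\]
Here $x^\circ\in\{x^+,x^-\}$ may depend on $j$. It is the example whose label differs from the majority label of the points $y+x_2g+x_3g_j$ with $(x_2,x_3)\in\mathcal G$. Then $f\circ\iota_j$ changes sign along at least half of the grid segments. Running \DC\ on it reveals the numbers $\ip{w_i}{g_j}$. By (R3), the normal form numbers the neurons in the same way in all $d$ sub-problems.

This already gives a cost that is polynomial in $\log(1/\epsilon)$. To reach the optimal rate, we use it only for a coarse estimate. We then choose $D$ boundary points that determine $\theta$ stably, and spend all remaining queries on those points.

\begin{algorithm}[ht]
\caption{Learning a sigmoid network from sign queries}\label{alg:d}
\begin{algorithmic}[1]
\REQUIRE the examples $x^+,x^-$ and the numbers $B,\rho,\epsilon,\delta$.
\ENSURE an estimate $\hat\theta$.
\FOR{$O(\log(1/\delta))$ independent draws of $y,g,g'$}
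\STATE For each $j$, collect a boundary sample of $f\circ\iota_j$ and run \DC. Combine the $d$ outputs.
\ENDFOR
\STATE Let $\theta_0$ be a result that is close to more than half of the results.
\STATE Collect fresh boundary samples. Select $D$ points at which the gradients $\nabla_\theta f$, evaluated at $\theta_0$, form a matrix $\mathsf J$ with a bounded inverse.
\STATE Refine these points by noisy bisection to $\tilde x_1,\dots,\tilde x_D$.
\STATE Iterate $\theta_{n+1}=\theta_n-\mathsf J^{-1}\big(f_{\theta_n}(\tilde x_l)\big)_{l\le D}$ for $O(\log(1/\epsilon))$ steps, and return the result.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
\emph{\textbf{(Proof in Appendix~\ref{app:main})}}
Let $\epsilon,\delta\in(0,1/2)$. On every $B$-regular instance, Algorithm~\ref{alg:d} has the following properties.
\begin{enumerate}
\item With probability at least $1-\delta$, it returns $m$ and $\hat\theta$ with $\|\hat\theta-\theta\|\le\epsilon$.
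\item It makes $O\big((1-2\rho)^{-2}(D\log(1/\epsilon)+\poly(B,d)\log(1/\delta))\big)$ queries, where $D=m(d+2)$. If $\rho=0$, then $D\log_2(1/\epsilon)+\poly(B,d)\log(1/\delta)$ queries suffice.
\item Its running time is polynomial in $B$, $d$, $\log(1/\epsilon)$, $\log(1/\delta)$, $1/(1-2\rho)$ and the bit length of $x^\pm$.
\end{enumerate}
\end{thm}

A counting argument shows that the leading term cannot be improved. Without noise, even its constant is sharp as $\delta\to0$.

\begin{thm}\label{thm:lower}
\emph{\textbf{(Proof in Appendix~\ref{app:lower})}}
Suppose that some instance with $m$ neurons in $\R^d$ is $(B/2)$-regular. Any algorithm that has property 1 on all $B$-regular instances makes, in the worst case, at least
\[
(1-\delta)(1-2\rho)^{-2}\,D\,\big(\log_2(1/\epsilon)-O(B+\log d)\big)
\]
queries on instances with $m$ neurons.
\end{thm}

\section{Related Work}\label{sec:related}

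Membership queries go back to Angluin~\cite{Angluin}, and Lowd and Meek~\cite{LM} used them to reverse engineer linear classifiers. For halfspaces, the noisy setting was treated in~\cite{CHK}, arbitrary distributions in~\cite{HKLM}, and agnostic learning under the Gaussian distribution in~\cite{DKM}. Logarithmic query complexity is much less common for nonlinear classes. It fails already for intervals, and the known worst-case result for univariate polynomial thresholds uses derivative queries~\cite{BHYY}. Wang and Dughmi~\cite{WD} ask in general when synthesized queries make it possible.

Most guarantees for neural networks assume access to the \emph{values} of $f$. Sussmann~\cite{Sussmann} proved that these values determine a network of the form \eqref{eq:f}. Fefferman~\cite{Fefferman} proved this for generic deep networks, by locating the poles of the analytic continuation. We borrow from him the idea of reading weights from arithmetic progressions in the complex domain. In our setting there are no values to continue, so we must continue the zero set, with polynomial bounds. Efficient algorithms that use value queries are known for smooth units~\cite{FVD,FKMR} and for ReLU units~\cite{CKM,DG}.

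With \emph{labels} only, Baum~\cite{Baum} learned small networks of threshold units from examples and queries. Carlini et al.~\cite{Carlini} gave a polynomial-time cryptanalytic attack on ReLU networks. These are the closest earlier results that we know. Both rely on the flat pieces of the decision boundary, which the networks studied here do not have. For smooth nonlinear models, the label-only attacks in~\cite{Tramer,Chandra} retrain a substitute model and are evaluated experimentally.

Several of our tools have precedents. Curtis and Oppenheim~\cite{CO} recovered band-limited signals from zero crossings by solving linear equations. Propagation of smallness on algebraic curves is studied in~\cite{FN,RY}. The description of a complex hypersurface by a polyhedral skeleton comes from the theory of amoebas~\cite{Mikhalkin}, and Kirchhoff's law is a familiar limit for harmonic functions on surfaces with long necks. Our noisy bisection adapts the backtracking search of Feige et al.~\cite{FRPU}, and the lower bound is the usual packing argument~\cite{KMT}.

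\appendix
\section*{Appendix}

Constants in $O(\cdot)$ are absolute. In Appendix~\ref{app:rigid} they do not depend on $C_1$ or $C_2$. We take $C_1$ so large that every quantity $\Lambda^{O(1)}$ in the three-dimensional analysis is at most $r^{0.001}$. Flipping a neuron does not change $F$, so we flip freely and use only $1/\Lambda\le|a_i|\le1$. We write $\Delta(c,R)$ for the disc with center $c$ and radius $R$, and $s_i=\re u_i$. Every admissible $h$ satisfies
\begin{equation}\label{eq:growth}
\log|h(x)|\le2K(1+\|x\|),\qquad x\in\C^3 .
\end{equation}

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

\subsection*{The sheets of $\Gamma$}

Neuron $i$ is \emph{saturated} at $x$ if $|s_i(x)|\ge\Lambda$. In that case $|\tanh u_i-\sign s_i|\le3e^{-2|s_i|}$. If all neurons are saturated, (R3) gives $|f|\ge e^{-\Lambda}/2$. Hence every point of $\Gamma$ has an unsaturated neuron.

Consider a region in which all neurons $l\ne i$ have fixed signs $\sigma_l=\sign s_l$ and satisfy $|s_l|\ge S\ge\Lambda$. There the equation $F=0$ reads
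\[
(V_++E)e^{2u_i}+(V_-+E)=0,\qquad E=\sum_{l\ne i}a_l(\tanh u_l-\sigma_l).
\]
Since $|E|\le3\Lambda e^{-2S}$ and $e^{-\Lambda}\le|V_\pm|\le2\Lambda$, this is equivalent to
\begin{equation}\label{eq:sheet}
u_i=\zeta+\pi\I k+\tilde E(x)\quad\text{for some }k\in\Z .
\end{equation}
Here $e^{2\zeta}=-V_-/V_+$, $|\zeta|\le0.6\Lambda$, and $\tilde E$ is holomorphic with $|\tilde E|\le e^{1.5\Lambda-2S}$.

Use $(u_i,x_2,x_3)$ as coordinates. By \eqref{eq:aligned}, each $u_l$ with $l\ne i$ has an $x_2$-coefficient of size at least $\Lambda^{-2}$. Its $u_i$-coefficient has size at most $\Lambda^2$, and its $x_3$-coefficient and constant term have size at most $2\Lambda^3$. So all these neurons are saturated, with fixed signs, when $|s_i|\le2\Lambda$ and $(x_2,x_3)$ lies in one of the domains
\[
\Omega_\pm=\{\pm\re x_2>\Lambda^6(1+|\re x_3|)\}.
\]
Apply Rouch\'e's theorem on $|u_i-\zeta-\pi\I k|=1$. For each $k$, equation \eqref{eq:sheet} has exactly one solution $u_i$ over each point of $\Omega_\pm$, and it depends holomorphically on that point. We call its graph the \emph{sheet} $(i,\pm,k)$. The sheets are disjoint, and they make up all of $\Gamma$ over $\Omega_\pm$.

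\subsection*{Analytic tools}

A slice $\Gamma\cap\{x_3=\tau\}$ is an analytic curve, with coordinates $x'=(x_1,x_2)$. Its normalization $Y$ is a possibly disconnected Riemann surface without compact components. It maps properly onto the curve, and biholomorphically over smooth points~\cite{Chirka}. We regard functions on the curve as functions on $Y$. For a relatively compact open set $U\subset Y$, we use the following classical facts~\cite{AS}.
\begin{enumerate}
\item[(P1)] Each $x\in U$ has a harmonic measure $\mu_x$. It is a probability measure on $\partial U$, and $\psi(x)\le\int\psi\,d\mu_x$ for every $\psi$ that is subharmonic near $\overline U$.
\item[(P2)] The Green function $G_U\ge0$ is symmetric, is superharmonic in each variable, and increases with $U$. If $\phi$ is holomorphic on $U$, satisfies $|\phi|\le e^M$, and vanishes at distinct points $z_1,\dots,z_n$, then $\log|\phi(y)|\le M-\sum_lG_U(z_l,y)$.
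\end{enumerate}

\begin{lem}\label{lem:half}
Let $T\ge128$, let $M,n\ge0$, and put $Q_T=\{\re z\ge1/T,\ |z|\le T\}$. Let $\phi$ be holomorphic with $|\phi|\le e^M$ on $\{\re z>0,\ |z|<T^5\}$. If $|\phi|\le e^{-n}$ on $\Delta(z_0,1/T)$ for some $z_0\in Q_T$, then $\log|\phi|\le M-n/T^{16}$ on $Q_T$.
\end{lem}
\begin{proof}
The set $Q_T$ lies in $\Delta(T^4,T^4)$, at distance at least $1/(2T)$ from its boundary. Map this disc conformally to the unit disc, sending $z_0$ to $0$, and put $\lambda=1/(2T^5)$. The image of the small disc contains $\Delta(0,\lambda/2)$. The image of $Q_T$ lies in $\{|z|^2\le1-\lambda^2/4\}$. Hadamard's three circles theorem applies with exponent at least $(\lambda^2/8)/\log(2/\lambda)\ge\lambda^3/16\ge T^{-16}$.
\end{proof}

\subsection*{Step 1: from the sample to one sheet}

Call a slice \emph{rich} if it contains at least $N^2/4$ sample points. At least $N/3$ of the $N$ grid slices are rich. Fix one, lift its sample points to points $z_l\in Y$, and let
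\[
U_1=\{\|\re x'\|<r,\ \|\im x'\|<2r\},\qquad U_2=\{\|x'\|<r^2\}.
\]
Let $\mu$ be the average of the harmonic measures of the $z_l$ in $U_1$.

The function $\re(x_1^2+x_2^2)=\|\re x'\|^2-\|\im x'\|^2$ is harmonic, and it is nonnegative at each $z_l$. It is at most $r^2$ on $\partial U_1$, and at most $-3r^2$ on the part where $\|\im x'\|=2r$. By (P1), $\mu$ gives mass at least $3/4$ to the part where $\|\re x'\|=r$. Each point of that part has an unsaturated neuron, so $|\re x_2|\ge r/(2\Lambda^2)$ there. Such a point lies on a sheet with $|k|\le\Lambda^{O(1)}r$.

A \emph{patch} is the part of a sheet in the slice on which $x_2\in\Delta(c,1)$, where $c\in\Z+\I\Z$. A list of at most $r^4$ pairs (sheet, $c$), the same for all slices, covers the points just described. So some patch has $\mu$-mass at least $1/(2r^4)$.

The part of the same sheet over $\Delta(c,2)$ is a disc in $U_2$. Comparison with its Green function shows that $G_{U_2}\ge\log(5/4)>1/5$ between any two points of the patch. For $y$ in the patch, apply (P1) to $-G_{U_2}(\cdot,y)$. This gives
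\[
\sum_lG_{U_2}(z_l,y)\ge\frac{N^2}4\cdot\frac1{2r^4}\cdot\frac15 .
\]
Let $\omega(x_2)$ be the Lagrange polynomial that interpolates $h$ at the $z_l$. There are at most $N^2$ nodes, at least $2^{-\Lambda}N^{-2}$ apart. Hence $|\omega|\le N^2\eta\,(2^{\Lambda+1}r^2N^2)^{N^2}\le e^{-N^2}$ on $U_2$. Apply (P2) to $h-\omega$, with $M=r^3$ by \eqref{eq:growth}. We obtain $|h|\le e^{-N^2/r^5}$ on the patch.

At least $n=\lfloor N/r^5\rfloor$ rich slices select the same sheet and the same $c$. On this sheet, $h$ is a holomorphic function of $(x_2,x_3)$, bounded by $e^{r^3}$ for $x_2\in\Delta(c,1)$ and $|x_3|\le8$. Fix $x_2$ and interpolate in $x_3$ at these $n$ slices. Hermite's remainder formula on $|x_3|=8$ gives, for $|x_3|\le1$,
\begin{equation}\label{eq:start}
|h|\le n\,e^{-N^2/r^5}(2^{\Lambda+1}N)^n+2e^{r^3}(2/7)^n\le e^{-n}.
\end{equation}
The rest of the proof is symmetric under $x_2\mapsto-x_2$, so we assume that this sheet is $(i,+,k_0)$. Note that $|k_0|\le r^2$.

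\subsection*{Step 2: from one sheet to all parallel sheets}

We show that, for all $k\in\Z$,
\begin{equation}\label{eq:allsheets}
|h(x)|\le e^{-r^{20}}\quad\text{if $x$ is on the sheet $(i,+,k)$, }\ \|x\|\le2r^{10},\ \ \re x_2\ge2\Lambda^6(1+|\re x_3|).
\end{equation}
Only $|k|\le r^{11}$ is relevant. We apply Lemma~\ref{lem:half} a bounded number of times in succession, always with $T=r^{O(1)}$. By \eqref{eq:growth}, we can always take $M=r^{O(1)}$. Each application therefore turns a bound $e^{-n'}$ with $n'\ge r^{O(1)}$ into a bound $e^{-n'/r^{O(1)}}$. We start from \eqref{eq:start}, where $n=\lfloor r^{C_2-5}\rfloor$, so the last bound is below $e^{-r^{20}}$ if $C_2$ is large. We say that $h$ is \emph{small} wherever one of these bounds holds.

\emph{Moving within a sheet.} In the coordinates $z_\pm=x_2\pm\Lambda^6x_3-\Lambda^6$, the domain $\Omega_+$ is a product of two right half-planes. Suppose that $h$ is small on a unit bidisc of a sheet, at distance $r^{O(1)}$ from the origin. Applying Lemma~\ref{lem:half} in each variable, we find that $h$ is small at all points of that sheet with $\re z_\pm\ge1$ and norm at most any fixed power of $r$. We apply this to the sheet $k_0$. It remains to find such a bidisc on each sheet $k$.

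\emph{Coordinates at a crossing.} Put $T=r^{12}$ and $R=T^6$. In the real plane $x_3=R$, consider the crossings of the line $u_i=0$ with the other lines $u_l=0$. Let the crossing with the largest $x_2$ be with $u_j=0$. Flip neuron $j$ so that $u_j\to-\infty$ along the ray beyond this crossing. For $l\ne i,j$, write
\begin{equation}\label{eq:third}
u_l=\lambda_lu_i+\lambda_l'u_j+\nu_lx_3+\mathrm{const}.
\end{equation}
All coefficients have size at most $\Lambda^{O(1)}$. The coefficient $\nu_l$ is a $3\times3$ determinant divided by a $2\times2$ minor, so (R2) gives $|\nu_l|\ge\Lambda^{-3}$. The ray meets no other line, so $-\lambda'_l$ and $\nu_l$ have the same sign.

Fix $x_3\in\Delta(R,1)$. It follows that $|s_l|\ge\sqrt R$, with a fixed sign, whenever $|s_i|\le T^5$ and $s_j\le2\Lambda$. Define $V_{\varepsilon\varepsilon'}$ from these signs as in Section~\ref{sec:3d}, and put
\[
\kappa=\frac{V_{++}V_{--}}{V_{+-}V_{-+}},\qquad p=2u_i+\log\Big(-\frac{V_{+-}}{V_{--}}\Big),\qquad q=2u_j+\log\Big(-\frac{V_{-+}}{V_{--}}\Big).
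\]
Flipping neuron $i$ inverts $\kappa$, so we may assume $|\kappa|\le1$. Since $1-\kappa=4a_ia_j/(V_{+-}V_{-+})$, we have $-1\le\kappa\le1-\Lambda^{-4}$. In the region above, and for $\re p,\re q\le\Lambda$, the equation $F=0$ becomes
\begin{equation}\label{eq:junction}
1-e^p-e^q+\kappa e^{p+q}=E',\qquad E'\text{ holomorphic},\quad|E'|\le e^{-r}.
\end{equation}

\emph{Two kinds of charts.} For $\re q<-\Lambda^{-3}$, define $\chi(q)=\Log(1-e^q)-\Log(1-\kappa e^q)$. This function is $2\pi\I$-periodic, with $|\chi|\le\Lambda/2$ and $|\chi'|\le4\Lambda^3$. The left side of \eqref{eq:junction} equals $(1-e^q)(1-e^{p-\chi(q)})$. By Rouch\'e's theorem, \eqref{eq:junction} has exactly one solution $p$ in $\Delta(\chi(q)+2\pi\I k,1)$, and it lies within $e^{-r/2}$ of the center. This defines a holomorphic map $\mathcal A_k$ from the half-plane $\re q<-\Lambda^{-3}$ to $\Gamma$.

Exchanging $p$ and $q$, and taking $k=0$, gives a holomorphic map $\mathcal B$ from $\{\re p<-\Lambda^{-3},\ |p|<T^5+1\}$ to $\Gamma$. Its $q$-coordinate is within $e^{-r/2}$ of $\chi(p)$.

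For $\re q\le-R^{5/4}$, the image of $\mathcal A_k$ lies on a sheet of the family $(i,+,\cdot)$. We renumber the sheets, by a change of sign and a bounded shift, so that it is the sheet $k$. Conversely, by uniqueness, each point of that sheet with $x_2\in\Delta(R^{3/2},1)$ equals $\mathcal A_k(q)$ for some $q$ with $\re q\le-1$ and $|q|\le R^2/2$.

The chart $\mathcal B$ overlaps every relevant $\mathcal A_k$. Indeed, $\chi$ has the fixed point
\[
q_*=-\log(1+\sqrt{1-\kappa})\in[-1,-\Lambda^{-2}/2].
\]
If $|q-q_*|<\Lambda^{-7}$, then $\mathcal A_k(q)$ has $|p-q_*-2\pi\I k|<5\Lambda^{-4}$. It follows that $|q-\chi(p)|<1$, so $\mathcal A_k(q)=\mathcal B(p)$ by uniqueness. In the same way, if $|p-q_*-2\pi\I k|<\Lambda^{-7}$, then $\mathcal B(p)=\mathcal A_k(q)$ for some $q$ with $|q-q_*|<5\Lambda^{-4}$.

\emph{Changing sheets.} We apply Lemma~\ref{lem:half} three times, in the variable $-q-\Lambda^{-3}$ or $-p-\Lambda^{-3}$.
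\begin{enumerate}
\item The function $h\circ\mathcal A_{k_0}$ is small on $\Delta(-R^{3/2},1)$. By the lemma with parameter $R^2$, it is small on $\Delta(q_*,5\Lambda^{-4})$.
\item Hence $h\circ\mathcal B$ is small on $\Delta(q_*+2\pi\I k_0,\Lambda^{-7})$. By the lemma with parameter $T$, it is small on $\Delta(q_*+2\pi\I k,5\Lambda^{-4})$ for every $|k|\le2r^{11}$.
\item Hence $h\circ\mathcal A_k$ is small on $\Delta(q_*,\Lambda^{-7})$. By the lemma with parameter $R^2$, $h$ is small on the sheet $k$ for $x_2\in\Delta(R^{3/2},1)$.
\end{enumerate}
This holds for every $x_3\in\Delta(R,1)$, so we have the required bidisc. This proves \eqref{eq:allsheets}.

\subsection*{Step 3: from one neuron to all neurons}

Fix $\tau\in\{-r,r,2r\}$, and let $Y$ be the normalized slice $x_3=\tau$. In the real plane $x_3=\tau$, let $\ell_l$ be the line $u_l=0$, and put $\bar w_l=(w_{l1},w_{l2})$. We use three geometric facts.
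\begin{itemize}
\item If neuron $l$ is unsaturated at $x$, then $\re x'$ is within $\Lambda^2$ of $\ell_l$. Every point of $Y$ satisfies this for some $l$.
\item Any two lines cross at an angle whose sine is at least $\Lambda^{-3}$, at a point of norm at most $\Lambda^{O(1)}r$.
\item By \eqref{eq:third}, each crossing is at distance at least $r/\Lambda^{O(1)}$ from every third line.
\end{itemize}

\emph{A graph.} The arrangement has $2m$ unbounded rays. On the ray that corresponds to the sheets in \eqref{eq:allsheets}, mark the point with $x_2=r^{1.01}$ and call it the \emph{source}. On every other ray, mark the point with $|x_2|=r^3$. The vertices of the graph are the crossings and the marked points. Its edges are the segments between consecutive vertices on a line.

Give an edge on $\ell_l$ the length $L$ equal to its Euclidean length divided by $\|\bar w_l\|$. Edges that end at a marked point other than the source are \emph{long}, with $L\ge r^{2.99}$. All other edges are \emph{short}, with $r^{0.99}\le L\le r^{1.02}$. The short edges connect all the crossings and the source.

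The \emph{core} of a vertex $v$ is the set of points of $Y$ with $\|\re x'-v\|\le\Lambda^7$. Consider the subharmonic function
\[
\psi=1+4r^{-20}\big(\log|h|+\|\re x'\|^2-\|\im x'\|^2\big).
\]
For $\|\re x'\|\le r^4$, the expression in parentheses is at most $2r^8-\|\im x'\|^2/2$ by \eqref{eq:growth}. In this range $\psi\le2$, and $\psi\to-\infty$ as $\|\im x'\|\to\infty$. Define
\[
M_v=\max\Big\{0,\ \sup_{\text{core of }v}\psi\Big\}\in[0,2].
\]
At the source, $M_v=0$. This follows from \eqref{eq:allsheets} where $\|\im x'\|\le r^{10}$, and from the preceding bound elsewhere.

\emph{An inequality at each crossing.} From now on, $i\ne j$ denote arbitrary neurons. Let $v=\ell_i\cap\ell_j$. Let its neighbors be $v_1,\dots,v_4$, with edge lengths $L_1,\dots,L_4$. The \emph{star} of $v$ is the set of points of $Y$ whose real part is at distance less than $2\Lambda^2$ from these four edges, with the cores of the $v_a$ removed. By the three geometric facts, the star contains the core of $v$, its boundary lies in the cores of the $v_a$, and all neurons other than $i,j$ are saturated on its closure.

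On the star, away from the poles, we therefore have $|a_i\tanh u_i+a_j\tanh u_j|\le3\Lambda$. So $\max(1,|\tanh u_i|)$ and $\max(1,|\tanh u_j|)$ agree within a factor $\Lambda^{O(1)}$. Also, $e^{|\re u|}/|\cosh u|=\max_\pm|1\pm\tanh u|$ is within a factor $2$ of $\max(1,|\tanh u|)$. Hence
\begin{equation}\label{eq:cosh}
\log\left|\frac{\cosh u_i}{\cosh u_j}\right|=|s_i|-|s_j|+O(\log\Lambda).
\end{equation}
The poles are isolated on $Y$, because $F=\cosh u_i=0$ forces a second factor $\cosh u_l$ to vanish. The left side of \eqref{eq:cosh} is locally bounded, so it extends harmonically across them.

Let $J=|\det(\bar w_i,\bar w_j)|$. Along the $a$-th edge, one of $s_i,s_j$ is zero, and the modulus of the other grows linearly from $0$ to $JL_a$. Put
\[
\alpha_0=\frac{\sum_aM_{v_a}/L_a}{\sum_a1/L_a}.
\]
The four slopes $(M_{v_a}-\alpha_0)/(JL_a)$ sum to zero. They can therefore be written as $\alpha_3\pm\alpha_1$ on $\ell_j$ and $-\alpha_3\pm\alpha_2$ on $\ell_i$, with $|\alpha_1|,|\alpha_2|,|\alpha_3|\le r^{-0.98}$. The function
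\[
H_0=\alpha_0+\alpha_1s_i+\alpha_2s_j+\alpha_3(|s_i|-|s_j|)
\]
then runs linearly from $\alpha_0$ to $M_{v_a}$ along the $a$-th edge. It varies by at most $\Lambda^{O(1)}r^{-0.98}$ on each core. By \eqref{eq:cosh}, it is within $\Lambda^{O(1)}r^{-0.98}$ of a bounded harmonic function on the star. Since $\psi\to-\infty$ at infinity in the star, the maximum principle gives
\begin{equation}\label{eq:star}
\psi\le H_0+r^{-0.9}\quad\text{on the star of }v .
\end{equation}
In particular, $M_v\le\alpha_0+2r^{-0.9}$. Multiply by $\sum_a1/L_a\le4r^{-0.99}$, and discard the long edges, each of which contributes at most $2r^{-2.99}$ in absolute value. We obtain
\begin{equation}\label{eq:kirchhoff}
\sum_{a:\ vv_a\text{ short}}\frac{M_v-M_{v_a}}{L_a}\le r^{-1.8}.
\end{equation}

\emph{Summing the inequalities.} Let $t<t'$ be consecutive values of $M$ on the set of crossings together with the source. The vertices of this set with $M_v>t$ are all crossings. Sum \eqref{eq:kirchhoff} over them. Edges between two of them cancel. Every short edge that leaves them contributes at least $(t'-t)r^{-1.02}$, and there is such an edge by connectivity. Hence $t'-t\le m^2r^{-0.78}$. The smallest value is $0$, so
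\[
M_v\le m^4r^{-0.78}\le r^{-0.7}\quad\text{at every crossing.}
\]

Finally, let $x\in Y$ have norm at most $2r^2$. If $x$ lies in the core of the source or beyond it on its ray, then \eqref{eq:allsheets} applies. Otherwise $x$ lies in a star. For that star, $\alpha_0\le2r^{-0.7}$. The point $x$ is either near a short edge or near the initial $O(1/r)$ fraction of a long edge. In both cases \eqref{eq:star} gives $\psi(x)\le1/2$. Therefore $\log|h(x)|\le-r^{20}/8+4r^4\le-r^{10}$. \qed

\section{Proof of Theorem~\ref{thm:3d}}\label{app:3d}

\begin{lem}\label{lem:root}
Let $\phi$ be entire, with $|\phi|\le e^n$ on $\Delta(t_0,4R)$ and $|\phi(t_0)|\ge e^{-n}$, where $n\ge1$. Suppose that $|t-t_0|\le R$ and $|\phi(t)|\le e^{-n'}$ with $n'>5n$. Then $\phi$ has a zero within $3Re^{-(n'-5n)/(3n)}$ of $t$.
\end{lem}
\begin{proof}
By Jensen's formula, $\phi$ has at most $3n$ zeros in $\Delta(t_0,2R)$. Divide by their Blaschke product for that disc. The quotient has no zeros there, is at most $e^n$ in modulus, and is at least $e^{-n}$ in modulus at $t_0$. By Harnack's inequality, its modulus at $t$ is at least $e^{-5n}$. So some Blaschke factor has modulus at most $e^{-(n'-5n)/(3n)}$ at $t$. The factor of a zero $z$ has modulus at least $|t-z|/(3R)$.
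\end{proof}

\paragraph{Locating the zeros.}
By \eqref{eq:growth} and Cauchy's estimate, admissible functions are $e^r$-Lipschitz near the sample. So every $h\in\mathcal P$ satisfies $|h|\le\eta$ at the true sample points, and Theorem~\ref{thm:rigid} applies to it. The Taylor polynomial $F_0$ of $F$ of degree $N^4$ is within $\eta^2$ of $F$ for $\|x\|\le r^3$. Hence $\pm F_0\in\mathcal P$.

Fix $x_3\in\{-r,r,2r\}$ and an integer $x_2$ with $|x_2|\le2r^{3/2}$. We regard all functions as functions of $t=x_1$. At $t_0=r^2$, all neurons are saturated, so $|F(t_0)|\ge e^{-\Lambda}/2$. We proceed as follows.
\begin{enumerate}
\item Find $h\in\mathcal P$ that maximizes $h(t_0)$. The maximum is at least $e^{-2\Lambda}$.
\item Compute all complex roots of this univariate polynomial with error at most $e^{-r^6}$.
\item Keep a computed root $\hat t$ if $|\hat t|\le2r^2$ and the maxima of $\re h'(\hat t)$ and $\im h'(\hat t)$ over $h'\in\mathcal P$ are both at most $2^{-r^5}$.
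\end{enumerate}
The linear programs have rational data of size $\poly(r)$. They and the root finding~\cite{Pan} take time $\poly(r)$.

We use Lemma~\ref{lem:root} with $R=3r^2$ and $n=r^3$. Let $t$ be a zero of $F$ with $|t|\le r^2$. By Theorem~\ref{thm:rigid} and the lemma applied to $h$, some computed root is within $2e^{-r^6}$ of $t$. It is kept, because every $h'\in\mathcal P$ satisfies $|h'(t)|\le e^{-r^{10}}$ and is $e^{r^3}$-Lipschitz near $t$. Conversely, a kept root satisfies $|F(\hat t)|\le3\cdot2^{-r^5}$, because $\pm F_0\in\mathcal P$. By the lemma applied to $F$, it is within $e^{-r}$ of a zero of $F$. So we find all zeros with $|t|\le r^2$ to accuracy $e^{-r}$, and we find no spurious ones.

\paragraph{The input weights.}
Flip the neurons so that $w_{i1}>0$. Let $y_0=\lceil r^{3/2}\rceil$, and use the three lines
\[
(x_2,x_3)=(y_0,r),\quad(y_0+1,r),\quad(y_0,2r).
\]
They lie over $\Omega_+$. By \eqref{eq:sheet}, their zeros are
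\[
t=\frac{\zeta_i-b_i-w_{i2}x_2-w_{i3}x_3+\pi\I k}{w_{i1}}+O(e^{-r}),\qquad 1\le i\le m,\quad k\in\Z,
\]
with the same $\zeta_i$ on all three lines. The ratios $w_{i2}/w_{i1}$ differ by at least $\Lambda^{-3}$. So the $m$ columns are at least $r$ apart, and they appear in the same order on each line. Their real parts have size at most $r^2/2$, and their spacings lie in $[\pi/\Lambda,\pi\Lambda]$. We thus obtain $m$, and every $w_i$ with error $\Lambda^{O(1)}e^{-r}$.

\paragraph{The remaining parameters.}
We now know each crossing $\ell_i\cap\ell_j$ in the planes $x_3=\pm r$ within $\Lambda^{O(1)}$. Take the two lines whose $x_2$-coordinates are those of the estimated crossing plus or minus $r^{3/4}$, rounded to integers. They meet the four arms of the crossing.

Near such a meeting point on $\ell_i$, all neurons $l\ne i$ have $|s_l|\ge r^{2/3}$. By \eqref{eq:sheet} and Rouch\'e's theorem, the line has a zero there with $|t|\le r^2$ and $|\re\ip{w_i}x|\le2\Lambda$. Every zero on the line with $|\re\ip{w_i}x|\le4\Lambda$ satisfies
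\begin{equation}\label{eq:X}
e^{2\ip{w_i}x}=X\big(1+O(e^{-\sqrt r})\big),\qquad X=-e^{-2b_i}V_-/V_+ .
\end{equation}
The same holds on $\ell_j$. We therefore obtain $P$ and $P'$, each scaled to have last entry $1$, with relative error $O(e^{-\sqrt r})$ in every entry. By \eqref{eq:third}, the signs $\sigma_l$ in the two planes are indeed opposite.

The entries and determinants of these matrices, and the number $A'-A$, have size between $e^{-O(\Lambda)}$ and $e^{O(\Lambda)}$, by (R3) and \eqref{eq:P}. So the computation in Section~\ref{sec:3d} amplifies errors by at most $e^{O(\Lambda)}$. The resulting accuracy determines the overall sign, because $|f(0)|\ge e^{-\Lambda}$. It also determines the order of the $|a_i|$, by (R3). The final error is at most $e^{-r^{1/3}}$. \qed

\section{Noisy Bisection without Monotonicity}\label{app:search}

\begin{lem}\label{lem:search}
Suppose that the ends of a segment have known, opposite labels. With $O((1-2\rho)^{-2}(n+\log(1/\delta)))$ queries, one can find a subsegment of relative length $2^{-n}$ that contains a zero of $f$ with probability at least $1-\delta$. If $\rho=0$, then $n$ queries suffice.
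\end{lem}
\begin{proof}
For $\rho=0$, use ordinary bisection. In general, call a dyadic subsegment \emph{good} if its left and right ends have the same labels as those of the whole segment. Maintain a stack of nested dyadic subsegments, beginning with the whole segment.

In each step, estimate the labels of the ends and the midpoint of the top segment by majority votes. With $O((1-2\rho)^{-2})$ queries, all three are correct with probability at least $0.9$. If the top segment does not appear good, and it is not the whole segment, pop it. Otherwise push the half indicated by the midpoint.

Consider the number of good segments on the stack minus the number of other segments. A correct step raises this number by one, and any step lowers it by at most one. By Azuma's inequality, after $O(n+\log(1/\delta))$ steps it exceeds $n$ with probability at least $1-\delta$. The stack then holds a good segment at depth at least $n$. So its segment at depth $n$ contains a zero.
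\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Alignment.}
Let $\xi$ be uniform in an axis-parallel cube of side $s$, and let $v$ be a unit vector. Some coordinate of $v$ has size at least $1/\sqrt d$, so $\Pr[|\ip v\xi|\le t]\le2t\sqrt d/s$. For either fixed choice of $x^\circ$, the directions $y-x^\circ$, $g$ and $g_j$ are independent and uniform in cubes of side at least $1/d$.

Consider one of the minors in \eqref{eq:aligned} or (R2) for $f\circ\iota_j$. It involves at most three of the $w_i$, which span a volume of at least $B^{-3}$. Its absolute value is this volume times the Gram--Schmidt lengths of the directions, projected onto the span of those $w_i$. Each such length is at least $|\ip v\xi|$, where $\xi$ is the current direction and $v$ is a unit vector determined by the earlier ones.

Take a union bound over all minors, all $j$ and both choices of $x^\circ$. For a suitable integer $\Lambda=\poly(B,d)$, with probability at least $0.95$ all these minors have size at least $2/\Lambda$. This remains true after $y,g,g'$ are rounded to polynomially many bits. For large enough $\Lambda$, every $f\circ\iota_j$ is then $\Lambda$-aligned.

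\paragraph{A coarse estimate.}
Since $f$ is $B^2$-Lipschitz, the grid offsets do not change the labels of $x^\pm$. Majority votes and bisection therefore give a boundary sample of each $f\circ\iota_j$, and Theorem~\ref{thm:3d} applies. The matrix with rows $g_j$ is within $1/2$ of the identity in operator norm. So we can solve stably for each $w_i$, and then obtain $b_i$ from $u_i(x^\circ)$.

Given $\epsilon_0>0$, take $r=\poly(\Lambda,\log(1/\epsilon_0))$. One run then has error at most $\epsilon_0/3$ with probability at least $0.9$. We stop any run that exceeds its time bound. Among $O(\log(1/\delta))$ runs, choose an output $\theta_0$ that is within $2\epsilon_0/3$ of more than half of the outputs. With probability at least $1-\delta/4$, it has the correct $m$, and $\|\theta_0-\theta\|\le\epsilon_0$. Below we fix $\epsilon_0=e^{-\poly(\Lambda)}$, independently of $\epsilon$.

\paragraph{The boundary points determine $\theta$ to first order.}
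Draw $y,g,g'$ again, at most $O(\log(1/\delta))$ times, until all the minors computed from $\theta_0$ have size at least $3/(2\Lambda)$. The true restrictions are then aligned. Now set $r=\Lambda^{C_1}$, with the corresponding $N$ and $\eta$, and put $\gamma=\eta e^{-K}$.

\begin{lem}\label{lem:jac}
Take any boundary sample for each $f\circ\iota_j$. For every unit vector $v\in\R^D$, the derivative $\partial_vf$ with respect to the parameters has size at least $\gamma$ at one of the sample points.
\end{lem}
\begin{proof}
Suppose not. Fix $j$, work with the restricted network, and write a dot for $\partial_v$. Differentiating \eqref{eq:F} shows that $\dot F$ is admissible. At a zero of $f$, we have $\dot F=\dot f\prod_l\cosh u_l$. So $|\dot F|\le\eta$ on the sample, and Theorem~\ref{thm:rigid} applies to $\dot F$.

Let $x$ be one of the zeros used in Appendix~\ref{app:3d}, and let $i$ be its unsaturated neuron. Put $A=(V_++V_-)/2$. Then $\tanh u_i=-A/a_i+O(e^{-r^{2/3}})$, so $|\prod_l\cosh u_l|\ge\Lambda^{-O(1)}$. Hence $|\dot f(x)|\le e^{-r}$. On the other hand, with $X$ as in \eqref{eq:X},
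\begin{align*}
\dot f(x)&=\dot A-\dot a_i\frac A{a_i}+\frac{a_i^2-A^2}{a_i}\big(\ip{\dot w_i}x+\dot b_i\big)+O(e^{-\sqrt r})\\
&=-\frac{V_+V_-}{a_i}\Big(\ip{\dot w_i}x-\frac{\dot X}{2X}\Big)+O(e^{-\sqrt r}).
\end{align*}
By (R3), $|\ip{\dot w_i}x-\dot X/(2X)|\le e^{-r^{0.45}}$.

The number $X$ is the same function of the parameters for all zeros in the $i$-th column on the first three lines. Subtracting the inequalities for two adjacent zeros bounds $\dot w_{i1}$. Subtracting those for different lines then bounds $\dot w_{i2}$ and $\dot w_{i3}$. Thus $\|\dot w_i\|\le e^{-r^{0.44}}$, and so $|\dot X/X|\le e^{-r^{0.43}}$ on every arm of every crossing.

By \eqref{eq:P}, the biases and the ratios of the output weights are explicit functions of these numbers $X$, with derivatives at most $e^{O(\Lambda)}$. Since $\dot a_1=0$, every parameter of the restricted network has derivative at most $e^{-r^{1/3}}$. This holds for all $j$, and the restricted parameters determine $\theta$ by a linear map of norm $\poly(\Lambda)$. So $\|v\|<1$, a contradiction.
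\end{proof}

\paragraph{Refinement.}
Let $H=\poly(\Lambda)$ bound the first and second derivatives of $f$, jointly in the parameters and the input, near $\theta$ and on the queried region. Put $\kappa_0=(2DH/\gamma)^D$. Choose $\epsilon_0=e^{-\poly(\Lambda)}$ with $\epsilon_0\le1/(10\kappa_0DH)$. This can be done in advance, because $D\le B(d+2)$.

By bisection with majority votes, enclose the points of the boundary samples in segments of length at most $\epsilon_0$ whose ends have opposite labels. For each midpoint $\hat x$, form the row $\nabla_\theta f_{\theta_0}(\hat x)$. It is within $2H\epsilon_0\le\gamma/4$ of the true gradient at a zero in that segment.

Choose $D$ rows greedily, each as far as possible from the span of the earlier ones. Apply Lemma~\ref{lem:jac} to a unit vector orthogonal to that span. It shows that each distance is at least $\gamma/2$, even if the rows are rounded with error $H\epsilon_0$. The resulting matrix satisfies $|\det\mathsf J|\ge(\gamma/2)^D$ and $\|\mathsf J\|\le DH$. Hence $\|\mathsf J^{-1}\|\le\kappa_0$.

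Apply Lemma~\ref{lem:search} to the $D$ chosen segments, each with failure probability $\delta/(4D)$. We obtain points $\tilde x_l$ within $\epsilon\epsilon_0/(4\kappa_0DH)$ of zeros of $f$. Let $E_n=\|\theta_n-\theta\|$, and suppose that $E_n\le\epsilon_0$. Between $\theta$ and $\theta_n$, the gradient at $\tilde x_l$ differs from the $l$-th row of $\mathsf J$ by at most $4H\epsilon_0$. Allow a rounding error of $\epsilon\epsilon_0/4$ in each iteration. The mean value theorem gives
\[
E_{n+1}\le4\kappa_0\sqrt D\,H\epsilon_0E_n+\frac{\epsilon\epsilon_0}4+\frac{\epsilon\epsilon_0}4\le\frac{E_n}2+\frac{\epsilon\epsilon_0}2 .
\]
So $E_n\le\epsilon_0$ throughout, and $E_n\le\epsilon$ after $O(\log(1/\epsilon))$ iterations.

\paragraph{Total cost.}
Each of the $D$ final searches has depth $\log_2(1/\epsilon)+\poly(\Lambda)$. All earlier stages together use $(1-2\rho)^{-2}\poly(\Lambda)\log(1/\delta)$ queries. The coarse estimate, the new draw, the enclosing segments and the final searches each fail with probability at most $\delta/4$. Every computation uses $\poly(\Lambda,\log(1/\epsilon))$ bits beyond those of the input. This proves all three claims. \qed

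\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Around the parameters of a $(B/2)$-regular instance there is a cube of side $\lambda=e^{-O(B)}/d$ on which the normal form and (R1)--(R4) persist, with parameter $B$ and the same $x^\pm$. This cube contains at least $(\lambda/(3\epsilon))^D$ points at mutual distance at least $3\epsilon$. Choose the target uniformly among them. An algorithm with property 1 identifies it with probability at least $1-\delta$.

Given the past, each answer carries at most $1-H_2(\rho)\le(1-2\rho)^2$ bits about the target, where $H_2$ is the binary entropy. If the algorithm makes at most $n$ queries, Fano's inequality gives
\[
n(1-2\rho)^2\ge(1-\delta)D\log_2\frac{\lambda}{3\epsilon}-1,
\]
which is the claimed bound. \qed

\end{document}
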